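# The Worst-Case Complexity of Nuclear Norm Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm regularization selects the rank of a model through one parameter $\lambda$. We determine how often this rank can change as $\lambda$ varies. For least squares over $d\times p$ matrices with $d\ge p$ and $n\ge p^2$ examples, the worst case is $(2\nu/p^2)^{\Theta(p^2)}$, where $\nu=\min\{n,dp\}$. For square matrices this is $2^{\Theta(p^2)}$, whereas the known Lasso constructions give $2^{\Theta(p)}$. For fixed $p$ it is polynomial in $n$, even with infinitely many features. The upper bound counts solutions of the dual optimality conditions, written in terms of $p\times p$ Gram blocks. The lower bound packs $\Omega(p^2)$ composed Chebyshev polynomials into one rank constraint, and uses a dual certificate to keep the path on the resulting curve. As a consequence, tuning $\lambda$ across tasks has pseudo-dimension $\Theta(p^2\log(2\nu/p^2))$, and this many tasks are necessary and sufficient at constant accuracy.

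## 1 Introduction

The nuclear norm is the standard convex penalty for learning a low-rank model. It is used in collaborative filtering [18, 21], multi-task learning [1] and convexified convolutional networks [3, 24]. In each case the number of factors, shared features or filters is determined by the regularization parameter, and it is common to compute the whole regularization path before choosing a model [2, 18].

For the vector analogue, the worst-case complexity of this path is known. Mairal and Yu [17] showed that a Lasso path in $p$ variables can have $(3^p+1)/2$ segments and no more. To our knowledge, the corresponding question for the nuclear norm has remained open. There are three obstacles.

- **There are no sign patterns to count.** A Lasso path visits each sign pattern at most once. The singular subspaces of a matrix move continuously, and the path is curved between rank changes.
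- **General bounds grow with the number of entries.** Counting components of semialgebraic sets gives $2^{O(dp)}$, which says nothing for kernel methods.
- **Diagonal instances use only $p$ entries.** Embedding the Lasso gives $2^{\Theta(p)}$ rank changes. A longer path must come from the rotation of the singular subspaces.

In this paper we show that the exponent is $\Theta(p^2\log(2d/p))$ when the number of examples is unrestricted. We also find its dependence on $n$ for all $n\ge p^2$. For $n\ll p^2$, our bounds on the exponent differ by a logarithmic factor.

**Related works.** Exponentially long paths were constructed for the support vector machine in [11] and for the Lasso in [17]. The smoothed complexity of the Lasso path is polynomial [16]. For the nuclear norm, the available guarantees concern approximate paths [8, 12]. For tuning across tasks, [5] gives a tight pseudo-dimension bound for the elastic net, linear in the number of features. The framework of [14] gives upper bounds for semialgebraic problems such as the group Lasso. Both of our bounds use the dual formulation of [3], in which the rank is controlled by the eigenvalue $1$ of a $p\times p$ matrix built from Gram blocks. Appendix D credits the other techniques.

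**Summary of our contribution.**

- We prove matching upper and lower bounds on the number of rank changes, up to a constant in the exponent, whenever $n\ge p^2$.
- We show that $2^{p^{2-o(1)}}$ rank changes occur with data of polynomial bit length.
- We determine the pseudo-dimension of tuning $\lambda$, and its sample complexity at constant accuracy.
- We extend the lower bound on rank changes to the logistic, exponential and squared hinge losses.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. The nuclear, spectral and Euclidean (Frobenius) norms are $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|$. The $j$th largest singular value is $\sigma_j$, taken to be zero beyond the size of the matrix. The adjoint of a linear map $J$ is $J^*$.

The Chebyshev polynomials are normalized by $C_0=2$, $C_1(v)=v$ and $C_{l+1}(v)=vC_l(v)-C_{l-1}(v)$. Thus $C_l(2\cos\varphi)=2\cos l\varphi$ and $C_k\circ C_l=C_{kl}$.

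### 2.2 Mathematical Formulation of the Regularization Path

Given examples $(\Phi_i,y_i)\in\mathbb R^{d\times p}\times\mathbb R$ with $d\ge p$, and $\lambda>0$, consider

$$\min_{A\in\mathbb R^{d\times p}}\ Q(A)+\lambda\|A\|_*,\qquad Q(A)=\frac12\sum_{i=1}^n\big(y_i-\langle\Phi_i,A\rangle\big)^2. \tag{1}$$

We allow $d=\infty$, since only the span of the columns of the $\Phi_i$ matters. In a convexified convolutional network, these columns are the features of $p$ patches and $\operatorname{rank}A$ is the number of filters. Disjoint patches and a linear kernel give arbitrary $\Phi_i$.

Let $\rho(\lambda)$ be the largest rank of a solution of (1). The *number of rank changes* is the supremum of those $L$ for which there are $\lambda_0<\dots<\lambda_L$ with $\rho(\lambda_{j-1})\ne\rho(\lambda_j)$ for all $j$. Let $N(n,d,p)$ be its supremum over all data sets, and put $\nu=\min\{n,dp\}$.

We call a quadratic function *positive definite* if its Hessian is. Up to an additive constant, such a function on $\mathbb R^{d\times p}$ is the loss $Q$ of $dp$ examples. Our least squares lower bounds use these losses, so their solutions are unique for every $\lambda$.

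### 2.3 Dual Certificates

For a compact SVD $A=U\Sigma V^\top$, let $\operatorname{pol}(A)=UV^\top$ and $\mathcal N(A)=\{Z:U^\top Z=0,\ ZV=0\}$.

**Lemma 1** (Watson [23]). *$\partial\|A\|_*=\{\operatorname{pol}(A)+Z:\ Z\in\mathcal N(A),\ \|Z\|_2\le1\}$.*

Equivalently, $T\in\partial\|A\|_*$ if and only if there is $D\succeq0$ with

$$A=TD,\qquad T^\top T\preceq I,\qquad (I-T^\top T)D=0. \tag{2}$$

For one direction take $D=V\Sigma V^\top$. For the other, (2) gives $A^\top A=D^2$ and $\langle T,A\rangle=\operatorname{Tr}D=\|A\|_*$.

A matrix $A$ solves (1) exactly when its *certificate* $T=-\nabla Q(A)/\lambda$ lies in $\partial\|A\|_*$. In terms of the dual variables $\alpha_i=(y_i-\langle\Phi_i,A\rangle)/\lambda$,

$$T=T(\alpha)=\sum_i\alpha_i\Phi_i,\qquad T^\top T=S(\alpha)=\sum_{i,j}\alpha_i\alpha_jK_{ij},\qquad K_{ij}=\Phi_i^\top\Phi_j .$$

By (2), $\operatorname{rank}A=\operatorname{rank}D$ is at most the multiplicity of the eigenvalue $1$ of $T^\top T$. We call the pair $(A,T)$, or the solution $A$, *strict* if equality holds. This means $\|Z\|_2<1$ in Lemma 1.

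**Lemma 2.** *Let $(A,T)$ be strict of rank $\rho\ge1$, and let $T'\in\partial\|A'\|_*$. If $\|A'-A\|_2<\sigma_\rho(A)$ and $\|T'-T\|_2<1-\sigma_{\rho+1}(T)$, then $(A',T')$ is strict of rank $\rho$.*

Indeed, Weyl's inequality gives $\sigma_\rho(A')>0$ and $\sigma_{\rho+1}(T')<1$.

## 3 Main Results

**Theorem 1.** *Let $d\ge p\ge5$. If $n\ge p^2$, then*

$$\log N(n,d,p)=\Theta\Big(p^2\log\frac{2\nu}{p^2}\Big).$$

*If $25\le n\le p^2$, then $\Omega(n)\le\log N(n,d,p)\le O(n\log(2p^2/n))$. All constants are absolute.*

This follows from Theorems 2 and 4 below. We sketch the arguments here and give complete proofs in Appendices A–C.

### 3.1 Counting Rank Changes in the Dual

Put

$$m=\frac{p(p+1)}2,\qquad B=2^{\min\{\nu,m\}}\binom{\nu+m+1}{\nu}.$$

**Theorem 2.** *$N(n,d,p)\le pB$.*

*Proof Sketch:* Adding a logarithmic barrier of weight $\mu$ to the dual turns the optimality conditions into

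$$\lambda\alpha_i+\sum_j\alpha_j\operatorname{Tr}(K_{ij}D)=y_i,\qquad (I-S(\alpha))D+D(I-S(\alpha))=2\mu I. \tag{3}$$

These equations do not involve $d$, and they are linear in $(D,\lambda)$. For small $\tau$ and smaller $\mu$, every rank change forces a zero of $\det(D-\tau I)$ along their solution curve. The bihomogeneous Bézout theorem bounds the number of zeros. ∎

### 3.2 Constructing Long Paths

We first make an affine function of the solution oscillate while the rank stays fixed. We then convert its sign into a change of rank.

#### 3.2.1 Producing the Oscillation

**Theorem 3.** *Let $r\ge1$, $k\ge2$ and $L=k^{r^2}$, and let $\mathcal V\subset[-2,2]$ be finite. For every sufficiently small $\varepsilon>0$ there are a positive definite quadratic $Q$ and an affine function $f$ on $\mathbb R^{(k+1)r\times3r}$ with the following property. For each $v\in\mathcal V$, the solution $A$ of (1) at $\lambda=1-3\varepsilon v$ is strict, has rank $2r$, and satisfies*

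$$|f(A)-C_L(v)|\le1/2.$$

*Proof Sketch:* The matrix $\left(\begin{smallmatrix}I&W\\X&Y\end{smallmatrix}\right)$ has minimal rank exactly when $Y=XW$. Affine constraints feed entries of $Y$ back into $X$ and $W$, so a rank constraint can evaluate a recurrence. We place $r^2$ gates in this product, each applying $C_k$ to the output of the previous gate. The gates share rows and columns, but they can be ordered so that every unwanted product contains a variable of a later gate. Making later gates much smaller removes the interference. A linear system then gives a strict certificate at every point of the resulting curve, and Lemma 2 lets us replace the affine constraints by a quadratic penalty. ∎

#### 3.2.2 Producing the Rank Changes

**Theorem 4.** *Let $r\ge1$, $k\ge2$ and $L=k^{r^2}$. There is a data set with $d=(k+1)r+2$, $p=3r+2$ and $n=dp$ whose solution is unique for every $\lambda$, and there are $\lambda_0<\dots<\lambda_L$ at which the solution is strict and has rank alternately $2r+2$ and $2r+1$.*

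*Proof Sketch:* We append two diagonal entries. The first stays positive and cancels the shrinkage of the second, which then equals the positive part of a small multiple of $f(A)$. ∎

**Remark 1.** For $k=2$, Theorem 4 gives $2^{(p-2)^2/9}$ rank changes on $p\times p$ matrices. By Lemma 2 they persist under small perturbations of the data. The construction uses numbers as small as $\varepsilon^L$, which need exponentially many bits. The next theorem avoids this at a small cost in the exponent.

**Theorem 5.** *For all large $p$ there is a data set of $O(p^2)$ examples in $\mathbb R^{p\times p}$, with rational entries of $\operatorname{poly}(p)$ bits and unique solutions, that has at least $2^M$ rank changes, where $M=p^2e^{-O(\sqrt{\log p})}$.*

*Proof Sketch:* We keep only the gates on a set of diagonals without three-term arithmetic progressions. The unwanted products then vanish, and the scales of the gates need only decrease geometrically. ∎

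### 3.3 Tuning the Regularization Parameter

A *task* is a training set of $n$ examples together with a finite validation set. Its loss $h_\lambda$ is the mean squared validation error of the solution $\hat A_\lambda$, truncated at $1$. If the solution is not unique, $\hat A_\lambda$ is the limit as $\mu\to0$ of the barrier solutions in (3). The lower bounds below do not depend on this choice.

The *pseudo-dimension* of $\{h_\lambda\}_{\lambda>0}$ is the largest $H$ for which there are $H$ tasks and thresholds $c_j$ such that the events $h_\lambda(\text{task }j)>c_j$ occur in all $2^H$ combinations as $\lambda$ varies.

**Theorem 6.** *Let $d\ge p\ge11$, $n\ge p^2$ and $\Lambda=p^2\log(2\nu/p^2)$.*

1. *The pseudo-dimension of $\{h_\lambda\}$ is $\Theta(\Lambda)$.*
2. *For every distribution of tasks, $O((\Lambda+\log(1/\delta))/\eta^2)$ independent tasks suffice to choose, with probability $1-\delta$, a $\lambda$ whose expected loss is within $\eta$ of the infimum.*
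3. *Any rule for choosing $\lambda$ whose expected excess loss is at most $1/20$ for every distribution needs $\Omega(\Lambda)$ tasks.*

*Proof Sketch:* The validation error is a polynomial in $(\alpha,D)$, so the count in Theorem 2 also bounds its oscillations. For the lower bounds we apply Theorem 3 with $\varepsilon,\varepsilon/6,\varepsilon/36,\dots$. The resulting validation errors oscillate at geometrically increasing frequencies. ∎

### 3.4 Extension to Classification

For labels $y_i\in\{\pm1\}$, replace $Q$ in (1) by $\sum_i\ell(y_i\langle\Phi_i,A\rangle)$.

**Theorem 7.** *Let $\ell\ge0$ be convex, continuously differentiable, and twice differentiable at $0$ with $\ell'(0)<0<\ell''(0)$. For $d,p,L$ as in Theorem 4, there are $2dp+1$ examples and $\lambda_0<\dots<\lambda_L$ such that every solution at $\lambda_j$ has rank $2r+2$ for even $j$ and $2r+1$ for odd $j$.*

*Proof Sketch:* Small inputs presented with both labels reproduce any quadratic loss in the limit, and strict solutions keep their rank. ∎

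## 4 A Worked Example

The case $r=1$, $k=2$ can be checked by hand. The affine family in Theorem 3 is

$$\mathsf A(s,z)=\begin{pmatrix}1+s&0&0\\0&1&s\\0&s&z+2\varepsilon^2\end{pmatrix},$$

and the loss on it, in the limit of an exact constraint, is $\frac12(s-1)^2+\frac12z^2$. For small $s$ the rank is $2$ exactly when $z=s^2-2\varepsilon^2$, and the nuclear norm is then $2+s+s^2$. Stationarity along this curve gives

$$\lambda=\frac{1-s-2sz}{1+2s}.$$

With $s=\varepsilon v$ we get $\lambda=1-3\varepsilon v+O(\varepsilon^2)$ and $z=\varepsilon^2C_2(v)$. So $z$ changes sign twice, and the $5\times5$ instance of Theorem 4 passes through the ranks $4,3,4$.

## 5 Conclusion

For $n\ge p^2$, the quantity $p^2\log(2\nu/p^2)$ governs both the worst-case number of rank changes of a nuclear norm path and the number of tasks needed to tune it. Two questions remain. For $n\ll p^2$ we have not closed the logarithmic gap in Theorem 1. Our lower bounds also use general inputs $\Phi_i$, and we do not know whether they hold for matrix completion.

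## A Detailed Proofs for the Upper Bound

### A.1 The Barrier Path

If $n>dp$, an orthogonal change of coordinates in $\mathbb R^n$ makes all but $dp$ of the $\Phi_i$ vanish. Those examples affect neither the solutions of (1) nor the matrices $T,D$ below. We therefore assume $n=\nu$.

For $\lambda,\mu>0$, let $\alpha$ maximize

$$\langle y,\alpha\rangle-\frac\lambda2\|\alpha\|^2+\frac\mu2\log\det(I-S(\alpha))\qquad\text{over }S(\alpha)\prec I.$$

The determinant equals $\det\left(\begin{smallmatrix}I&T\\T^\top&I\end{smallmatrix}\right)$, so the last term is concave and the Hessian is at most $-\lambda I$. The objective tends to $-\infty$ at the boundary and at infinity. Hence the maximizer exists, is unique, and is analytic in $\lambda$. With $D=\mu(I-S(\alpha))^{-1}$ it satisfies (3), whose first group of equations is the stationarity condition

$$\lambda\alpha_i=y_i-\langle\Phi_i,TD\rangle. \tag{4}$$

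**Lemma 3.** *As $\mu\to0$, the matrices $D$ and $TD$ converge to limits $\hat D_\lambda$ and $\hat A_\lambda$. The matrix $\hat A_\lambda$ solves (1), and $\operatorname{rank}\hat D_\lambda=\rho(\lambda)$.*

*Proof.* Multiplying (4) by $\alpha_i$ and summing gives $\lambda\|\alpha\|^2+\operatorname{Tr}D=\langle y,\alpha\rangle+\mu p$. So $(\alpha,D)$ is bounded for $\mu\le1$. It is semialgebraic in $\mu$, and therefore converges. The limit satisfies (2) and (4), so $\hat A_\lambda$ is a solution.

Let $A'=T'D'$ be any solution, written as in (2), with dual variables $\alpha'$ and $S'=S(\alpha')$. By (4),

$$\langle T-T',\,TD-T'D'\rangle=-\lambda\|\alpha-\alpha'\|^2\le0.$$

Moreover,

$$2\langle T-T',TD\rangle=\langle D,\ S-S'+(T-T')^\top(T-T')\rangle\ge\langle D,S-S'\rangle,$$

and the same holds with the two points exchanged. Adding gives $\langle D-D',(I-S)-(I-S')\rangle\ge0$.

Now $\langle D,I-S\rangle=\mu p$, $\langle D',I-S'\rangle=0$ and $\langle D,I-S'\rangle\ge0$. Hence $\mu\langle D',D^{-1}\rangle=\langle D',I-S\rangle\le\mu p$, which implies $D'\preceq pD$. In the limit $D'\preceq p\hat D_\lambda$, so $\operatorname{rank}A'\le\operatorname{rank}\hat D_\lambda=\operatorname{rank}\hat A_\lambda$. ∎

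We use the following form of Bézout's theorem [19]. Consider $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, the $j$th having degrees at most $(e_j,e_j')$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $s^at^b$ in $\prod_j(e_js+e'_jt)$.

**Lemma 4.** *Fix $\mu>0$. Let $g(\alpha,D)$ be a polynomial of degree at most $e$ in each of $\alpha$ and $D$. Along the barrier path, $g$ either vanishes for all $\lambda>0$ or has at most $eB$ zeros.*

*Proof.* Suppose $g$ does not vanish identically on the path. Regard (3) and $g=0$ as $\nu+m+1$ equations in $\alpha\in\mathbb C^\nu$ and $(D,\lambda)\in\mathbb C^{m+1}$, with $D$ symmetric.

At a point of the path, $I-S\succ0$. So for nearby complex $\alpha$ the map $D\mapsto(I-S)D+D(I-S)$ is invertible, and the second group in (3) is equivalent to $D=\mu(I-S)^{-1}$. After this substitution, the Jacobian of the first group in $\alpha$ is minus the Hessian above, which is invertible. Thus the complex solutions of (3) near the point form the graph of a holomorphic function of $\lambda$ that extends the path.

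By analyticity, $g$ does not vanish identically on this graph. Every zero of $g$ on the path is therefore an isolated solution of the complex system. The number of these is at most the coefficient of $s^\nu t^{m+1}$ in

$$(s+t)^\nu(2s+t)^m(es+et).$$

This coefficient is a sum of $\binom{\nu+m+1}{\nu}$ terms, each at most $e\,2^{\min\{\nu,m\}}$. ∎

### A.2 Proof of Theorem 2

Let $\lambda_0<\dots<\lambda_L$ have different ranks at consecutive points. Choose $\tau>0$ below every positive eigenvalue of every $\hat D_{\lambda_j}$. By Lemma 3, for small $\mu$ the matrix $D$ at $\lambda_j$ has exactly $\rho(\lambda_j)$ eigenvalues above $\tau$ and none equal to $\tau$.

By continuity of eigenvalues, $g=\det(D-\tau I)$ vanishes in each interval $(\lambda_{j-1},\lambda_j)$. It does not vanish at $\lambda_0$. Lemma 4 with $e=p$ gives $L\le pB$. ∎

## B Detailed Proofs for the Lower Bounds

### B.1 From Affine Constraints to a Quadratic Loss

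Let $\mathsf A(x)=\mathsf A(0)+Jx$ be an affine family of $d\times p$ matrices, let $e_1$ be the first coordinate vector, and put $A^0=\mathsf A(e_1)$. For $0<\delta\le1$ define the positive definite quadratic

$$Q_\delta(A)=\tfrac12\big\langle A-A^0,\ (JJ^*+\delta I)^{-1}(A-A^0)\big\rangle .$$

**Lemma 5.** *Let $\lambda\in[1/2,2]$, $A=\mathsf A(x)$ and $T\in\partial\|A\|_*$. Suppose that*

$$\lambda J^*T=e_1-x, \tag{5}$$

*that the nonzero singular values of $A$ are at least $1/2$, and that $\|Z\|\le\kappa\|J^*Z\|$ for all $Z\in\mathcal N(A)$. Then the solution $A_\delta$ for the loss $Q_\delta$ at $\lambda$, and its certificate $T_\delta$, satisfy*

$$\|A_\delta-A\|+\|T_\delta-T\|=O(\delta^{1/4}),$$

*with a constant polynomial in $p$, $\|J\|$ and $\kappa$.*

*Proof.* Optimality gives $A_\delta-A^0=-\lambda(JJ^*+\delta I)T_\delta$, and (5) gives $A-A^0=-\lambda JJ^*T$. With $\Delta=T-T_\delta$,

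$$A-A_\delta=-\lambda JJ^*\Delta+\lambda\delta T_\delta .$$

Subdifferentials are monotone, so $\langle A-A_\delta,\Delta\rangle\ge0$. Hence $\|J^*\Delta\|^2\le\delta\langle T_\delta,\Delta\rangle\le2p\delta$, and $\|A-A_\delta\|=O(\delta^{1/2})$.

Let $A=\sum_h\sigma_hu_hv_h^\top$ be a compact SVD. Since $\langle T_\delta,A_\delta\rangle=\|A_\delta\|_*$,

$$\sum_h\sigma_h(1-u_h^\top T_\delta v_h)=\|A\|_*-\langle T_\delta,A\rangle\le2\|A-A_\delta\|_*=O(\delta^{1/2}).$$

Each term on the left is nonnegative. Both $\|T_\delta v_h-u_h\|^2$ and $\|T_\delta^\top u_h-v_h\|^2$ are at most $2(1-u_h^\top T_\delta v_h)$. So $\Delta v_h$ and $\Delta^\top u_h$ are $O(\delta^{1/4})$, and $\Delta$ lies within $O(\delta^{1/4})$ of its projection $Z$ onto $\mathcal N(A)$. Then $J^*Z=O(\delta^{1/4})$, so $Z=O(\delta^{1/4})$ as well. ∎

### B.2 Proof of Theorem 3

Constants in this proof may depend on $r$ and $k$.

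**Step 1: the affine family.** Call the pairs $(i,j)\in[r]^2$ *gates*. Number them by $t(i,j)\in[M]$, where $M=r^2$, in nondecreasing order of $j-i$.

The vector $x$ has coordinates $x_{t,l}$ for $t\in[M]$ and $l\in[k]$, subject to the identifications $x_{t,k}=x_{t+1,1}$ for $t<M$. Its first coordinate is $s=x_{1,1}$. The others are the $(k-1)M$ distinct coordinates $x_{t,l+1}$ with $l\in[k-1]$. We also set $x_{t,0}=2$.

Define $W\in\mathbb R^{2r\times r}$ and, for $l\in[k-1]$, matrices $X^{(l)}\in\mathbb R^{r\times2r}$ and $Y^{(l)}\in\mathbb R^{r\times r}$ by

$$W_{i+j,\,j}=x_{t,1},\qquad X^{(l)}_{i,\,i+j}=x_{t,l},\qquad Y^{(l)}_{ij}=x_{t,l+1}+\varepsilon^{2k^{t-1}}x_{t,l-1},$$

where $t=t(i,j)$. All other entries are zero. Stack the $X^{(l)}$ vertically into $X$ and the $Y^{(l)}$ into $Y$. With $P=\operatorname{diag}(1+s,1,\dots,1)\in\mathbb R^{2r\times2r}$, put

$$\mathsf A(x)=\begin{pmatrix}P&W\\X&Y\end{pmatrix},\qquad \bar A(x)=\begin{pmatrix}I\\X\end{pmatrix}P\begin{pmatrix}I&W\end{pmatrix}.$$

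The map $\mathsf A$ is affine in $x$, with a linear part $J$ that is polynomial in $\varepsilon$. For small $x$ the matrix $\bar A(x)$ has rank $2r$. The first row of $W$ and the first column of $X$ vanish, so $PW=W$ and $XP=X$. Hence $\mathsf A(x)=\bar A(x)$ exactly when $Y=XW$.

**Step 2: solving the rank constraint.** Entry $(i,j)$ of $Y^{(l)}=X^{(l)}W$ reads

$$x_{t,l+1}+\varepsilon^{2k^{t-1}}x_{t,l-1}=x_{t,l}\,x_{t,1}+\sum_{q\ne0}x_{t(i,j+q),\,l}\ x_{t(i+q,j),\,1}, \tag{6}$$

where the sum runs over those $q$ for which both pairs are gates. Substitute

$$x_{t,l}=\varepsilon^{\,lk^{t-1}}u_{t,l},$$

which respects the identifications. Every term of (6) outside the sum has exponent $(l+1)k^{t-1}\le k^t$ in $\varepsilon$.

In a term of the sum, the two gates have differences $j-i+q$ and $j-i-q$. One of these exceeds $j-i$, so that gate has index at least $t+1$ and its variable has exponent at least $k^t$. The other variable has exponent at least $1$. Dividing (6) by $\varepsilon^{(l+1)k^{t-1}}$ therefore gives

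$$u_{t,l+1}=u_{t,1}u_{t,l}-u_{t,l-1}+\varepsilon R_{t,l}(u,\varepsilon) \tag{7}$$

with polynomials $R_{t,l}$.

Fix $u_{1,1}=v$. At $\varepsilon=0$, (7) is the Chebyshev recurrence, so $u_{t,l}=C_l(u_{t,1})$ and $u_{M,k}=C_L(v)$. Order the remaining coordinates by their exponents. The Jacobian of (7) in them, at $\varepsilon=0$, is triangular with unit diagonal. By the implicit function theorem and compactness, (7) has a smooth solution $u(v,\varepsilon)$ for $v\in[-3,3]$ and small $\varepsilon$. The corresponding point $x=x(v,\varepsilon)$ satisfies, uniformly in $v$,

$$Y=XW,\qquad s=\varepsilon v,\qquad x=O(\varepsilon),\qquad \varepsilon^{-L}x_{M,k}=C_L(v)+O(\varepsilon). \tag{8}$$

**Step 3: the certificate.** For small $x$, write $\bar A(x)=UGV^\top$ with

$$U=\begin{pmatrix}I\\X\end{pmatrix}(I+X^\top X)^{-1/2},\qquad V=\begin{pmatrix}I\\W^\top\end{pmatrix}(I+WW^\top)^{-1/2},$$

$$G=(I+X^\top X)^{1/2}P(I+WW^\top)^{1/2}.$$

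The matrices $U,V$ have orthonormal columns, and $G=P+O(\|x\|^2)$ with $P\succ0$. So $\operatorname{pol}(\bar A(x))=UG(G^\top G)^{-1/2}V^\top$ is analytic in $x$, and

$$\operatorname{pol}(\bar A(x))=\begin{pmatrix}I&W\\X&0\end{pmatrix}+O(\|x\|^2). \tag{9}$$

The space $\mathcal N(\bar A(x))$ consists of the matrices

$$Z_x(E)=\begin{pmatrix}-X^\top\\I\end{pmatrix}E\begin{pmatrix}-W^\top&I\end{pmatrix}=\begin{pmatrix}X^\top EW^\top&-X^\top E\\-EW^\top&E\end{pmatrix}, \tag{10}$$

where $E$ has the shape of $Y$. With $T=\operatorname{pol}(\bar A(x))+Z_x(E)$ and $\theta=1/\lambda$, condition (5) becomes

$$\theta(e_1-x)-J^*Z_x(E)=J^*\operatorname{pol}(\bar A(x)). \tag{11}$$

This is a square linear system in $(\theta,E)$, with coefficients analytic in $(x,\varepsilon)$.

At $(x,\varepsilon)=(0,0)$ the right side is $e_1$, and $J^*Z_0(E)$ places the entries of $E$ bijectively on the coordinates other than $s$. So the system is invertible there, with solution $(1,0)$. At the points (8) it is therefore invertible for small $\varepsilon$, with $\theta=1+O(\varepsilon)$ and $E=O(\varepsilon)$. By Lemma 1, $(\mathsf A(x),T)$ is strict of rank $2r$. Invertibility also shows that $J^*$ is injective on $\mathcal N(\mathsf A(x))$.

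The coordinate $s$ occurs once in each of $P$, $W$ and $X$, and in $Y$ only with coefficient $\varepsilon^2$. By (9) and (10), the first equation of (11) is $\theta(1-s)=1+2s+O(\varepsilon^2)$. Thus

$$\lambda(v,\varepsilon)=1-3\varepsilon v+O(\varepsilon^2).$$

**Step 4: the loss.** The coordinate $x_{M,k}$ is an affine function of the entries of $X$ and $Y$. So there is an affine $f$ with $f(\mathsf A(x))=\varepsilon^{-L}x_{M,k}$.

For $v\in\mathcal V$, the intermediate value theorem gives $v'=v+O(\varepsilon)$ with $\lambda(v',\varepsilon)=1-3\varepsilon v$. At $x=x(v',\varepsilon)$ we have $f(\mathsf A(x))=C_L(v)+O(\varepsilon)$, and the hypotheses of Lemma 5 hold. Fix any sufficiently small $\varepsilon$. Since $\mathcal V$ is finite, Lemmas 5 and 2 show that $Q=Q_\delta$ has the required properties for small enough $\delta$. ∎

### B.3 Proof of Theorem 4

Let $Q$ be a positive definite quadratic and let $f$ be affine. For a matrix $\tilde A$ with two more rows and columns, let $A,a,b$ be its diagonal blocks, where $a,b$ are scalars. Let $\tilde A_{\rm off}$ collect its other entries. For $\eta>0$ define

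$$\tilde Q(\tilde A)=Q(A)+\tfrac12(a+b-3)^2+\tfrac12\big(b-\eta f(A)\big)^2+\tfrac12\|\tilde A_{\rm off}\|^2 .$$

This is again a positive definite quadratic.

**Lemma 6.** *Let $\lambda\in[1/2,2]$. Suppose the solution $A_\lambda$ for $Q$ is strict of rank $\rho\ge1$, and $f(A_\lambda)\ne0$. For small $\eta$, the solution for $\tilde Q$ is strict. Its rank is $\rho+2$ if $f(A_\lambda)>0$ and $\rho+1$ otherwise.*

*Proof.* Deleting $\tilde A_{\rm off}$ does not increase the nuclear norm, so the solution is block diagonal. Put $z=\eta f(A)$. The certificate is $\operatorname{diag}(T,\tau_a,\tau_b)$, where

$$\lambda\tau_a=3-a-b,\qquad \lambda\tau_b=\lambda\tau_a+z-b,\qquad \lambda T=-\nabla Q(A)-\eta(z-b)\nabla f .$$

Since $|\tau_a|,|\tau_b|\le1$, we have $|z-b|\le4$. So $A$ solves (1) for $Q$ plus a linear term of norm at most $4\eta\|\nabla f\|$. By strong convexity,

$$A=A_\lambda+O(\eta),\qquad T=T_\lambda+O(\eta), \tag{12}$$

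where $T_\lambda$ is the certificate of $A_\lambda$. The constants are polynomial in $\|\nabla f\|$ and in the norms of the Hessian of $Q$ and its inverse.

For small $\eta$, Lemma 2 shows that $(A,T)$ is strict of rank $\rho$. Also $|z|<1/2$, and $z$ has the sign of $f(A_\lambda)$. Given $z$, the pair $(a,b)$ minimizes a strongly convex function, whose optimality conditions are met by

$$b=\max\{z,0\},\qquad a=3-\lambda-b>0,\qquad \tau_a=1,\qquad \tau_b=1+\min\{z,0\}/\lambda .$$

If $z>0$, then $b>0$ and $\tau_b=1$. If $z<0$, then $b=0$ and $|\tau_b|<1$. ∎

Apply Theorem 3 with $\mathcal V=\{v_j\}$, where $v_j=2\cos(j\pi/L)$ for $0\le j\le L$. Then $C_L(v_j)=2(-1)^j$, and $\lambda_j=1-3\varepsilon v_j$ is increasing. Lemma 6, with one $\eta$ that is small enough for all $j$, proves Theorem 4. ∎

### B.4 Proof of Theorem 1

**Upper bounds.** For $p\ge5$ we have $p^2/2\le m+1\le p^2$ and $p\le B$. The inequality $\binom ab\le(ea/b)^b$ gives $B\le(8e\nu/p^2)^{p^2}$ if $n\ge p^2$, and $B\le(4ep^2/n)^n$ if $n\le p^2$. Now apply Theorem 2.

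**Lower bounds.** A data set can be padded with zero examples, and its inputs with zero rows and columns. By (2), every solution is then supported on the original block. So padding preserves uniqueness and rank.

If $n\ge p^2$, put

$$r=\lfloor(p-2)/3\rfloor\ge p/7,\qquad d_0=\lfloor\nu/p\rfloor\in[p,d],\qquad k=\lfloor(d_0-2)/r\rfloor-1 .$$

The instance of Theorem 4 has at most $d_0$ rows, $p$ columns and $d_0p\le n$ examples. Since $(d_0-2)/r\ge3d_0/p$, we have $k\ge2$ and $k\ge d_0/p\ge\nu/(2p^2)$. Hence $k^3\ge2\nu/p^2$, and

$$\log L=r^2\log k\ge\frac{p^2}{147}\log\frac{2\nu}{p^2}. \tag{13}$$

If $25\le n\le p^2$, take $k=2$ and $r=\lfloor(\sqrt n-2)/3\rfloor$. Then $\log L=\Omega(n)$. ∎

### B.5 Proof of Theorem 5

Let $r=\lfloor(p-2)/3\rfloor$, and let $O^*(\cdot)$ hide factors $2^{\operatorname{poly}(r)}$. By Behrend's theorem [7], there is a set $\mathcal B\subset[\lfloor r/2\rfloor]$ of size $re^{-O(\sqrt{\log r})}$ without a nontrivial three-term arithmetic progression. The gates are now the pairs $(i,j)\in[r]^2$ with $j-i\in\mathcal B$. There are $M\ge r|\mathcal B|/2$ of them, and we number them arbitrarily.

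**The curve.** Put $\omega=1/(10r)$, $a_t=\varepsilon\omega^{t-1}$ and $\gamma_t=a_t^2/a_{t+1}$. The vector $x$ has coordinates $s=x_1,x_2,\dots,x_{M+1}$, and one coordinate $z_{ij}$ for each pair that is not a gate. Define the $3r\times3r$ family $\mathsf A(x)$ as in B.2, except that

$$X_{i,\,i+j}=W_{i+j,\,j}=x_t,\qquad Y_{ij}=\gamma_tx_{t+1}+2a_t^2$$

for the $t$th gate $(i,j)$, and $Y_{ij}=z_{ij}$ for the other pairs. The remaining entries of $X$ and $W$ are zero.

At a gate, a term of the sum in (6) would put $j-i-q$, $j-i$ and $j-i+q$ in $\mathcal B$. So $(XW)_{ij}=x_t^2$. For $v\in[-2,2]$, the point

$$x_t=a_tC_{2^{t-1}}(v),\qquad z_{ij}=(XW)_{ij}$$

therefore satisfies $Y=XW$ exactly. Let $f=Y_{ij}/a_M^2-2$, where $(i,j)$ is the last gate. On this curve $f=C_{2^M}(v)$.

**The certificate.** Consider (11), and write $E_t$ for the entry of $E$ at the $t$th gate $(i,j)$. The equation for $x_t$ involves $(EW^\top)_{i,i+j}$ and $(X^\top E)_{i+j,j}$.

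A gate entry $E_{ij'}$ occurs in the first of these only if $j-i$, $j'-i$ and $2j'-i-j$ all lie in $\mathcal B$. These form a progression, so $j'=j$. A gate entry $E_{i'j}$ occurs in the second only if $j-i$, $j-i'$ and $i+j-2i'$ lie in $\mathcal B$, so $i'=i$.

Divide the equation for $x_{t+1}$ by $\gamma_t=\varepsilon\omega^{t-2}$, and put $\beta_t=x_{t+1}/\gamma_t$, so that $|\beta_t|\le2\omega^2$. By (9) and (10), up to changes of size $O^*(\varepsilon)$ in its coefficients and right side, (11) becomes

$$\theta=1,\qquad E_{ij}=0\quad\text{off the gates},$$

$$E_M=-\beta_M\theta,\qquad E_t=-\beta_t(2+\theta-2E_{t+1})+\xi_t\quad(t<M).$$

Here $\xi_t$ is a linear combination, with coefficients $O^*(1)$, of the entries of $E$ off the gates. Back substitution shows that this system has an inverse of norm $O^*(1)$, and that its solution has $|E_t|\le10\omega^2$.

Fix a sufficiently small rational $\varepsilon=2^{-\operatorname{poly}(r)}$. Then, uniformly in $v$, the system (11) has an inverse of norm $O^*(1)$, and its solution has $\lambda=1/\theta\in[1/2,2]$ and $\|Z_x(E)\|_2\le1/4$. So Lemma 5 applies at every point of the curve, with $\kappa$ and $\|J\|$ both $O^*(1)$.

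**The data set.** The map $v\mapsto\lambda$ is continuous. It is also injective, because $\lambda$ determines $\mathsf A(x)=\lim_{\delta\to0}A_\delta$, whose first entry is $1+\varepsilon v$. Hence it is strictly monotone. The points $v_j=2\cos(j\pi/2^M)$ therefore give a monotone sequence of $2^M+1$ parameters at which $f=2(-1)^j$.

At these points $\sigma_{2r}(\mathsf A(x))\ge1/2$ and $\sigma_{2r+1}(T)\le1/4$, and $\|\nabla f\|=O^*(1)$. By Lemmas 5 and 2, some $\delta=4^{-\operatorname{poly}(r)}$ preserves the rank, strictness and sign of $f$ with constant margins. By (12), some $\eta=2^{-\operatorname{poly}(r)}$ then suffices in Lemma 6. This gives $2^M$ rank changes.

Finally, with $F=(JJ^*+\delta I)^{-1}$,

$$Q_\delta(A)=\tfrac12\|J^*F(A-A^0)\|^2+\tfrac12\|\sqrt\delta\,F(A-A^0)\|^2 .$$

So $\tilde Q$ is the loss of $O(p^2)$ examples with rational entries of polynomial bit length. Padding to size $p\times p$ completes the proof. ∎

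## C Detailed Proofs for Tuning and Classification

### C.1 Proof of Theorem 6

**Upper bounds.** Suppose $H$ tasks are shattered by $2^H$ values of $\lambda$. The thresholds are below $1$, so the truncation can be ignored. After raising the thresholds slightly, no validation error equals its threshold at these values. By Lemma 3, the barrier solutions $TD$ realize the same patterns for small $\mu$.

For each task, the validation error of $T(\alpha)D$ minus the threshold has degree at most $2$ in each of $\alpha$ and $D$. By Lemma 4 it has at most $2B$ zeros. Hence $2^H\le1+2BH$, so $H=O(\log B)=O(\Lambda)$.

For a $[0,1]$-valued class of pseudo-dimension $H$, a sample of size $O((H+\log(1/\delta))/\eta^2)$ estimates all expectations to within $\eta$ with probability $1-\delta$ [15]. Part 2 follows by approximate empirical risk minimization.

**Lower bounds.** Take $r,k,L$ as in (13), and put $H=\lfloor\log_6(L/\pi)\rfloor$. Since $p\ge11$, we have $L\ge512$ and $H=\Omega(\Lambda)$.

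We claim that an interval in $[0,1]$ of length $6\pi/L$ contains, for either sign, a subinterval of length $\pi/L$ on which $\pm C_L\ge1$. Write $v=2\cos\varphi$, so that $\sqrt3\le|dv/d\varphi|\le2$ on $[0,1]$. Then $L\varphi$ covers an interval of length at least $3\pi$. This contains an arc of length $2\pi/3$ on which $\pm2\cos L\varphi\ge1$, and the corresponding range of $v$ has length at least $\pi/L$.

Start from $[0,6\pi/L]$, choose such a subinterval, dilate it by $6$, and repeat. The first $H$ intervals stay in $[0,1]$. So for every $\zeta\in\{\pm1\}^H$ there is $v_\zeta$ with

$$6^jv_\zeta\in[0,1]\quad\text{and}\quad\zeta_jC_L(6^jv_\zeta)\ge1\qquad(0\le j<H).$$

For one small $\varepsilon$ and each $j$, apply Theorem 3 with parameter $6^{-j}\varepsilon$ and the set $\{6^jv_\zeta\}_\zeta$. After padding, this gives training sets and affine functions $f_j$. At $\lambda_\zeta=1-3\varepsilon v_\zeta$, the solution for the $j$th training set satisfies $\zeta_jf_j\in[1/2,5/2]$.

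Let task $(j,\pm)$ consist of the $j$th training set and one validation example whose residual is the affine function $(3\pm f_j(A))/6$. At $\lambda_\zeta$, task $(j,\zeta_j)$ has loss at least $49/144$, and task $(j,-\zeta_j)$ has loss at most $25/144$. So the tasks $(j,+)$ are shattered, which completes part 1.

For part 3, draw $\zeta$ uniformly, and let the distribution be uniform on the tasks $(j,-\zeta_j)$. The best expected loss is at most $25/144$. A rule that sees at most $H/10$ tasks misses at least nine tenths of the indices $j$, and its output is independent of $\zeta_j$ for those indices. For every real $z$,

$$\tfrac12\min\Big\{1,\Big(\frac{3+z}6\Big)^2\Big\}+\tfrac12\min\Big\{1,\Big(\frac{3-z}6\Big)^2\Big\}\ge\frac14 .$$

The expected excess loss, averaged over $\zeta$, is therefore at least $9/40-25/144>1/20$. ∎

### C.2 Proof of Theorem 7

Let $(\Phi_i,y_i)_{i\le dp}$ be the data of Theorem 4, with loss $Q$ and parameters $\lambda_j$. Put $G=\sum_iy_i\Phi_i$ and $c=2\ell''(0)/|\ell'(0)|$. Take the classification examples $(\eta\Phi_i,+1)$ and $(\eta\Phi_i,-1)$ for each $i$, together with $(c\eta^2G,+1)$.

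Let $F_\eta$ be their total loss divided by $2\ell''(0)\eta^2$. With $z_i=\langle\Phi_i,A\rangle$,

$$\nabla F_\eta(A)=\sum_i\frac{\ell'(\eta z_i)-\ell'(-\eta z_i)}{2\ell''(0)\eta}\,\Phi_i+\frac{\ell'(c\eta^2\langle G,A\rangle)}{|\ell'(0)|}\,G .$$

As $\eta\to0$, this converges to $\sum_iz_i\Phi_i-G=\nabla Q(A)$ uniformly on compact sets. So, up to additive constants, the convex functions $F_\eta+\lambda_j\|\cdot\|_*$ converge locally uniformly to the strongly convex function $Q+\lambda_j\|\cdot\|_*$. All their minimizers converge to its minimizer, and the certificates converge as well.

By Lemma 2, for small $\eta$ every minimizer has the rank given in Theorem 4, for each of the finitely many $j$. The required parameters are $2\ell''(0)\eta^2\lambda_j$. ∎

## D Further Discussion on Related Works

Recovering the singular subspaces of a trace norm solution from a dual solution goes back at least to [21]. The form we use, with Gram blocks $K_{ij}$ and the eigenvalue $1$ of $S(\alpha)$, is that of [3]. The multiplicity of this eigenvalue is in general only an upper bound on the rank, so our lower bounds verify strictness directly. The matrix $D$ is, up to normalization, the matrix variable of [1].

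Lemma 3 adapts the standard proof that a semidefinite central path converges to a maximally complementary solution [13]. Multihomogeneous Bézout bounds were applied to central paths of linear programs in [10], and the degrees of semidefinite programs and their central paths are studied in [6, 20]. For square matrices, an upper bound of $2^{O(p^2)}$ is what these general methods would give. The gain in Theorem 2 is the logarithmic dependence of the exponent on $d$ and $n$. A large algebraic degree alone gives no lower bound on path complexity, because the complex solutions that it counts need not be real or optimal.

Strassen [22] showed that a product of $r\times r$ matrices can be degenerated into $\Omega(r^2)$ independent scalar products. Step 2 in B.2 uses the same additive indexing. Our scaling is different, because the products must feed one another in sequence while the certificate stays strictly feasible. Removing unwanted products with a progression-free set, as in B.5, is familiar from [9]. Bounding the pseudo-dimension of a one-parameter family by its oscillations follows [4].
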